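\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage[top=2.8cm, bottom=2.8cm, left=2.6cm, right=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bR}{\mathbf R}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title[Eigenvalue bounds for arrow-shaped saddle-point matrices]
{A short proof of the eigenvalue bounds for arrow-shaped multiple saddle-point matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study symmetric block-arrow saddle-point matrices with a positive definite leading block, negative semidefinite trailing blocks and nonzero coupling blocks, under a positive definite block diagonal preconditioner. L.~Bergamaschi and M.~Bergamaschi have enclosed the eigenvalues in two intervals, whose outer endpoints are zeros of rational functions. We prove their bounds by completing one square. A positive weight gives the upper bound, a negative weight gives the lower bound, and the case where the square vanishes gives the gap between the intervals.
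\end{abstract}
\maketitle

\section{Introduction}
Let $N\ge1$, and let a linear system have the arrow-shaped coefficient matrix
\begin{equation}\label{arrow}
\mathcal A=\begin{bmatrix}
A_0 & B_1^\top & \cdots & B_N^\top\\
B_1 & -A_1 & & \\
\vdots & & \ddots & \\
B_N & & & -A_N
\end{bmatrix}
=\begin{bmatrix} A_0 & \bB^\top\\ \bB & -\bA_+\end{bmatrix},
\qquad A_k\in\mathbb R^{n_k\times n_k},\quad B_k\in\mathbb R^{n_k\times n_0}.
\end{equation}
We put $m=n_1+\dots+n_N$, and denote by $\mathcal P=\blkdiag(P_0,\dots,P_N)$ a preconditioner with the same block sizes. Our standing hypotheses are the following.

\begin{Assumption}\label{ass}
The matrices $A_0$ and $\mathcal P$ are symmetric positive definite (SPD). For $k\ge1$, $A_k$ is symmetric positive semidefinite and $B_k\ne0$.
\end{Assumption}

Liquid crystal models, interior point methods and coupled flow problems all lead to such systems; see the survey \cite{BG26}. Since the standard convergence estimates for MINRES \cite{PS} depend on the spectrum of $\mathcal P^{-1}\mathcal A$, one looks for a negative and a positive interval containing it. For arbitrary $N$, these intervals are the main result of L.~Bergamaschi and M.~Bergamaschi \cite[Theorems 4 and 5, Corollary 1]{BB}. For $N=2$, their outer endpoints are roots of cubic polynomials given earlier by Bradley and Greif \cite{BG26}; see \cite[Remark 3]{BB}. The bounds in this note are theirs. Our purpose is to give a simpler proof.

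The proof in \cite{BB} eliminates unknowns from the eigenvalue equations in two different orders. Each time, a lemma on Rayleigh quotients of inverse matrices yields a scalar equation whose coefficients depend on the eigenvector. The zeros are then optimized over the coefficients, in one case through the implicit function theorem, and the two enclosures are intersected.

The shortest alternative that we know of combines two earlier techniques. For the outer endpoints, one can follow the treatment of block tridiagonal matrices in \cite[Section 2.2]{BG23}: the Cauchy--Schwarz inequality leads to two small comparison matrices, whose extreme eigenvalues must then be identified through their characteristic polynomials. The inner endpoints need a separate argument with the eigenvalue equations, which goes back to Rusten and Winther \cite{RW} and Silvester and Wathen \cite[Lemma 2.2]{SW}. Their estimates give the inner endpoints of \cite{BB} after a shift of the matrix.

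Here one identity does the work of both techniques. We complete a square in the quadratic form, with weights taken from the equations that define the endpoints. Each bound then takes one line. There is no elimination, no comparison matrix or determinant, and no optimization over parameters. The ingredients are classical. Tuning the weights in the arithmetic--geometric mean inequality is the idea of the Schur test \cite{Schur}, and graph subspaces are a standard tool for block operator matrices \cite{Tretter}. It is also well known that the gap between the diagonal blocks persists under any coupling, see \cite[Eq.~(2)]{VV}. No result from these works is needed in the proof.

Section \ref{sec:prec} introduces the preconditioned matrix and the endpoints. Section \ref{sec:eig} contains the theorem and its proof, followed by the closed-form bounds and an example. Section \ref{sec:conc} concludes.

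\section{Block diagonal preconditioners}\label{sec:prec}

\subsection{The preconditioned matrix}
Assumption \ref{ass} covers the forward and reverse Schur complement preconditioners of \cite{BB}, as well as their SPD block diagonal approximations. Indeed, if $\mathcal A$ is invertible, then the semidefinite matrix $\bA_++\bB A_0^{-1}\bB^\top$ is invertible, hence SPD. So are its diagonal blocks and its block pivots, which are the blocks $P_1,\dots,P_N$ of the incomplete and of the full forward preconditioner, respectively. The reverse preconditioner is SPD by construction.

The matrix $\mathcal P^{-1}\mathcal A$ is similar to the symmetric matrix
\begin{equation}\label{Q}
\mathcal Q=\mathcal P^{-1/2}\mathcal A\,\mathcal P^{-1/2}
=\begin{bmatrix}E_0&\bR^\top\\ \bR&-\bE_+\end{bmatrix},\qquad
\bR=\begin{bmatrix}R_1\\ \vdots\\ R_N\end{bmatrix},\qquad
\bE_+=\blkdiag(E_1,\dots,E_N),
\end{equation}
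where $E_k=P_k^{-1/2}A_kP_k^{-1/2}$ and $R_k=P_k^{-1/2}B_kP_0^{-1/2}$. The bounds depend on the indicators
\begin{gather*}
\alpha_k=\lambda_{\min}(E_k),\quad \beta_k=\lambda_{\max}(E_k)\quad(k\ge0),
\qquad r_k=\|R_k\|^2>0\quad(k\ge1),\\
\alpha=\min_{k\ge1}\alpha_k,\qquad \beta=\max_{k\ge1}\beta_k,\qquad r=\sum_{k}r_k,
\end{gather*}
and on any number $\rho$ with $0\le\rho\le\lambda_{\min}(\bR\bR^\top)$. All norms are $2$-norms, and all sums run over $k=1,\dots,N$. The notation of \cite{BB} is recovered as follows:
\[
(\alpha_k,\beta_k,r_k)=(\alpha_E^{(k)},\beta_E^{(k)},\beta_R^{(k)}),\qquad
(\alpha,\beta,\rho,r)=(\boldsymbol\alpha_E,\boldsymbol\beta_E,\boldsymbol\alpha_R,\boldsymbol\beta_R).
\]

\subsection{The endpoints}
Each of the functions
\[
\Pi_+(\lambda)=\lambda-\beta_0-\sum_k\frac{r_k}{\lambda+\alpha_k}\quad(\lambda>-\alpha),\qquad
\Pi_-(\lambda)=\lambda-\alpha_0-\sum_k\frac{r_k}{\lambda+\beta_k}\quad(\lambda<-\beta)
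\]
increases continuously from $-\infty$ to $+\infty$ on its half-line. We call their zeros $\mu_+$ and $\mu_-$. We also set
\begin{equation}\label{nu}
\nu=\frac{\beta_0-\alpha-\sqrt{(\beta_0+\alpha)^2+4\rho}}{2},
\qquad\text{so that}\qquad
(\nu-\beta_0)(\nu+\alpha)=\rho,\quad \nu\le-\alpha<\alpha_0\le\beta_0 .
\end{equation}
In \cite{BB}, the numbers $\mu_+$, $\mu_-$ and $\nu$ are called $\mu_+^{UB}$, $\mu_-^{LB}$ and $\lambda_-^{UB}$.

\section{Eigenvalues of the preconditioned matrix}\label{sec:eig}

\subsection{The two intervals}
\begin{theorem}\label{main}
Under Assumption \ref{ass}, the spectrum of $\mathcal P^{-1}\mathcal A$ is contained in
\[
[\mu_-,\nu]\cup[\alpha_0,\mu_+].
\]
Counted with multiplicity, $m$ eigenvalues lie in the first interval and $n_0$ in the second.
\end{theorem}

\begin{proof}
For $u=(x,y)$, with $x\in\mathbb R^{n_0}$ and $y=(y_1,\dots,y_N)\in\mathbb R^m$, we have
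\[
u^\top\mathcal Qu=x^\top E_0x-\sum_k y_k^\top E_ky_k+2\sum_k y_k^\top R_kx .
\]
We treat the mixed terms by completing the square:
\begin{equation}\label{square}
2v^\top w=t\|v\|^2+\frac{\|w\|^2}{t}-\frac{\|tv-w\|^2}{t}\qquad(t\ne0).
\end{equation}

\emph{Outer endpoints.} Apply \eqref{square} to $v=y_k$, $w=R_kx$ with the weight $t_k=\mu_++\alpha_k>0$. Dropping the last term, and using $\|R_kx\|^2\le r_k\|x\|^2$ and $\Pi_+(\mu_+)=0$, we get
\[
u^\top\mathcal Qu\le\Big(\beta_0+\sum_k\frac{r_k}{t_k}\Big)\|x\|^2+\sum_k(t_k-\alpha_k)\|y_k\|^2=\mu_+\|u\|^2 .
\]
With the weights $t_k=\mu_-+\beta_k<0$ the estimate of the mixed terms is reversed, and $\Pi_-(\mu_-)=0$ gives
\[
u^\top\mathcal Qu\ge\Big(\alpha_0+\sum_k\frac{r_k}{t_k}\Big)\|x\|^2+\sum_k(t_k-\beta_k)\|y_k\|^2=\mu_-\|u\|^2 .
\]
Hence all eigenvalues lie in $[\mu_-,\mu_+]$.

\emph{Inner endpoints.} Apply \eqref{square} to $v=x$, $w=\bR^\top y$ with the weight $t=\nu-\beta_0<0$. The last term vanishes on the $m$-dimensional subspace $x=\bR^\top y/t$. Since $\|\bR^\top y\|^2\ge\rho\|y\|^2$, on this subspace we get from \eqref{nu}
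\[
u^\top\mathcal Qu\le(\beta_0+t)\|x\|^2+\Big(\frac{\rho}{t}-\alpha\Big)\|y\|^2=\nu\|u\|^2 .
\]
The subspace therefore meets the span of the eigenvectors with eigenvalues $>\nu$ only in $0$, so at least $m$ eigenvalues are $\le\nu$. Likewise, $u^\top\mathcal Qu\ge\alpha_0\|u\|^2$ on the $n_0$-dimensional subspace $y=0$, so at least $n_0$ eigenvalues are $\ge\alpha_0$. As $\nu<\alpha_0$, this accounts for all $m+n_0$ eigenvalues.
\end{proof}

Because $\nu\le-\alpha$, Theorem \ref{main} contains the enclosure $[\mu_-,-\alpha]\cup[\alpha_0,\mu_+]$ of \cite[Theorem 5]{BB}. The next corollary gives \cite[Theorem 4]{BB}, together with the comparison between the two sets of bounds.

\begin{corollary}\label{closed}
Under Assumption \ref{ass},
\[
\mu_-\ge\lambda_-^{LB}:=\frac{\alpha_0-\beta-\sqrt{(\alpha_0+\beta)^2+4r}}{2},\qquad
\mu_+\le\lambda_+^{UB}:=\frac{\beta_0-\alpha+\sqrt{(\beta_0+\alpha)^2+4r}}{2}.
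\]
In particular, the spectrum of $\mathcal P^{-1}\mathcal A$ is contained in $[\lambda_-^{LB},\nu]\cup[\alpha_0,\lambda_+^{UB}]$.
\end{corollary}

\begin{proof}
The equations $\Pi_\pm(\mu_\pm)=0$ give
\[
(\mu_--\alpha_0)(\mu_-+\beta)=\sum_k r_k\frac{\mu_-+\beta}{\mu_-+\beta_k}\le r,\qquad
(\mu_+-\beta_0)(\mu_++\alpha)=\sum_k r_k\frac{\mu_++\alpha}{\mu_++\alpha_k}\le r,
\]
since every fraction lies in $(0,1]$. Solving these two quadratic inequalities proves the claim.
\end{proof}

\begin{Remark}
The enclosure in Theorem \ref{main} is that of \cite[Corollary 1]{BB}. There the right endpoint of the negative interval is printed as $\lambda_-^{LB}$. The intended value is $\lambda_-^{UB}=\nu$, since that corollary intersects the enclosures of the two preceding theorems.
\end{Remark}

\begin{Remark}
The condition $n_0\ge m$ and the rank conditions of \cite{BB} were not used. Full row rank of $\bB$ serves only to allow $\rho>0$, which makes $\nu$ strictly negative even when $\alpha=0$. The signs of the diagonal blocks entered only through $-\alpha<\alpha_0$. Thus the enclosure holds for every symmetric matrix of the form \eqref{Q} with nonzero $R_k$ and $\alpha_0+\alpha>0$.
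\end{Remark}

\begin{Remark}
In the course of its proof, \cite{BB} shows that each eigenvalue $\lambda\notin[-\beta,-\alpha]$ satisfies
\[
\lambda-\gamma_0-\sum_k\frac{\tau_k}{\lambda+\gamma_k}=0
\qquad\text{for some }\gamma_k\in[\alpha_k,\beta_k]\ (k\ge0),\quad \tau_k\in[0,r_k]\ (k\ge1).
\]
This also follows from Theorem \ref{main}. For fixed $\lambda$, the left-hand side is continuous on the box of parameters and takes the value $\lambda-\alpha_0$. If $\alpha_0\le\lambda\le\mu_+$, this value is nonnegative, and the value $\Pi_+(\lambda)\le0$ is also taken. If $\mu_-\le\lambda<-\beta$, it is negative, and the value $\Pi_-(\lambda)\ge0$ is also taken. In both cases the intermediate value theorem applies.
\end{Remark}

\subsection{Validation of the bounds on a model problem}
Let $n_0>N\ge2$, $A_0=I$, and $n_k=1$, $A_k=0$ for $k\ge1$. Let $B_1,\dots,B_N$ be unit row vectors whose pairwise inner products all equal $\theta\in[0,1)$. The incomplete forward preconditioner, with $P_0=A_0$ and $P_k=A_k+B_kA_0^{-1}B_k^\top$, is then the identity. The eigenvalues of $\bR\bR^\top$ are $1-\theta$ and $1+(N-1)\theta$. By the singular value decomposition of $\bR$, the spectrum of $\mathcal Q$ consists of $1$ and the roots of
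\[
\lambda(\lambda-1)=1-\theta,\qquad \lambda(\lambda-1)=1+(N-1)\theta .
\]
With $\rho=1-\theta$, both inner endpoints $\nu$ and $\alpha_0=1$ are eigenvalues. The outer endpoints $\mu_\pm$ are the roots of $\lambda(\lambda-1)=N$, and the extreme eigenvalues tend to them as $\theta\to1$.

\section{Conclusions}\label{sec:conc}
The eigenvalue bounds of \cite{BB} for the arrow matrix \eqref{arrow} follow from the identity \eqref{square} and a count of dimensions, for any number of blocks and under Assumption \ref{ass} alone. The proof also explains the rational functions. Once the square has been completed, the equation $\Pi_\pm(\mu_\pm)=0$ says that the leading block receives the same coefficient as all the other blocks.

\end{document}
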